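# A $q^{\Omega(q)}$ Lower Bound for Khovanskii's Theorem, and VC Dimension of Existential Pfaffian Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every large $q$ we construct a Pfaffian chain of length $q$ and absolutely bounded degree on $\mathbb R^q$, together with $q$ equations, linear in the variables and the chain, that have $2^{\Omega(q\log q)}$ nondegenerate real solutions. Hence, even for bounded degrees, Khovanskii's bound cannot be made singly exponential in the chain length and the number of variables together. The improvement conjectured by Karpinski and Macintyre would be optimal, up to a constant in the exponent, for such systems. As an application we obtain existential Pfaffian formulas with $l$ parameters, $q$ quantified variables, chain length $q$ and two atoms of bounded degree, whose VC dimension is $\Omega(lq\log q)$.

## INTRODUCTION

Karpinski and Macintyre [KM97] derive their bounds on the VC dimension of sigmoidal and Pfaffian networks from Khovanskii's analogue of Bézout's theorem [K91]. For a chain of length $q$, that theorem contains a factor $2^{q(q-1)/2}$, which produces the dominant term of their estimates. In their last section they conjecture that this factor can be replaced by $q^q$. For systems of bounded degree in $O(q)$ variables, the number of solutions would then be $2^{O(q\log q)}$.

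Could one go further, down to the $2^{O(q)}$ that Bézout's theorem gives for polynomials?

The earlier examples known to us are all compatible with this. Bickerton et al. [BHH26] give examples with $D^q$ zeros for chains of degree $D$, and show that the dependence on the degree of the equations is sharp when $q$ and the number of variables are fixed. They mention that the true growth in $q$ may be only exponential. For fewnomial systems with $n$ variables and $n+k+1$ monomials, the construction of [BRS08] has recently been improved to $\binom{n+k}{n}$ positive roots by Wang and Wang [WW26] and, as they report, independently by Bihan. This is again singly exponential.

We show that the answer is no. There are systems of bounded degree in $q$ variables with $2^{\Omega(q\log q)}$ nondegenerate solutions. Our chains are analytic on the whole space, as in [KM97]. The construction needs a growing number of variables, and it uses continuous branches of $\arctan(V/U)$. It gives no new lower bound for fewnomials or for feedforward sigmoidal networks.

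The proof has three ingredients.

- An $\ell_p$ ball in $\mathbb R^n$, with $p$ small, can be cut into $n$ pieces, each of these into $n-1$ pieces, and so on. Each cut involves only two new constants, but they depend on the piece being cut.
- Such constants can be stored as winding numbers. One expensive circuit can load them for many copies of the ball, at constant cost per copy.
- The resulting deep circuit can be turned into a Pfaffian chain of bounded degree.

Some of the devices are old. Fibers indexed by permutations occur in Strassen's degree bound [S73], and the elimination in 2.4 is that of Prony's method. Evaluating one function on many inputs at a discount goes back to Uhlig [U74], whose mechanism is different. Iterated folding is a familiar source of oscillation in networks [KS97, T16].

Section 1 fixes the notation and Section 2 proves the main result. Section 3 gives consequences, and an example with $2\cdot q!$ points in Khovanskii's more general setting of separating solutions. Section 4 treats VC dimension, and Section 5 lists what remains open.

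## 1. THE SETTING

**1.1.** A *Pfaffian chain* of length $q$ and degree at most $D$ on $\mathbb R^l$ is a sequence of analytic functions $f_1,\dots,f_q:\mathbb R^l\to\mathbb R$ such that each $\partial f_a/\partial\xi_j$ is a polynomial of degree at most $D$ in $\xi,f_1,\dots,f_a$.

Consider $l$ equations that are polynomial of degree at most $d$ in $\xi$ and the chain. A solution is *nondegenerate* if the Jacobian there is invertible. Let $Z(l,q,D,d)$ be the largest possible number of nondegenerate solutions.

**Theorem 1** (Khovanskii [K91, §3.12]; see also [LN26]).
$$Z(l,q,D,d)\le 2^{q(q-1)/2}\,d^{\,l}\,\bigl(l(d-1)+\min(l,q)D+1\bigr)^q .$$

We use this only for comparison.

**1.2. Circuits.** Let $K=[-R,R]^\nu$. A *circuit* is a list $g_1,g_2,\dots$ of continuous functions on $K$, called *gates*. The first $\nu$ gates are the coordinates, called *inputs*. Every later gate $g$ is of one of three kinds, where $P,U,V$ denote polynomials of degree at most 2 in any number of earlier gates:

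(a) $g=P$;

(b) $g=|P|^p$, with $0<p\le1$;

(c) an *angle gate*: the vector $(U,V)$ vanishes nowhere on $K$, and is everywhere a positive multiple of $(\cos2\pi g,\sin2\pi g)$.

Draw an edge to $g$ from each gate occurring in its polynomials. A circuit has *type* $(m,h)$ if it has at most $m$ gates, and one can designate at most $h$ noninput gates as *hubs* so that every directed path avoiding the hubs contains at most four gates.

The functions
$$u_+=\tfrac12(u+|u|),\qquad \chi(u)=\min(1,u_+)=\tfrac12(1+|u|-|u-1|)$$
are affine in $u$ and in gates of kind (b). Logarithms are to base 2.

## 2. THE MAIN RESULT

**2.1.** Our aim is the following.

**Theorem 2.** *There is a constant $0<c_0\le1$ such that, for all sufficiently large $q$,*
$$Z(q,q,134,1)\ge q^{c_0q}.$$

We have not tried to optimize the number 134.

**2.2. From circuits to chains.** A direct use of the chain rule gives a degree that grows with the depth of the circuit. We avoid this by adding to the chain the derivatives of hubs with respect to hubs.

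**Lemma 3.** *Given a circuit of type $(m,h)$ and $\eta>0$, there is a Pfaffian chain on $\mathbb R^\nu$, of length at most $2m+h^2$ and degree at most $134$, with the following properties. It contains the functions $x_j=R\tanh\xi_j$. For each gate $g$ it contains a function $\tilde g$ with $|\tilde g(\xi)-g(x(\xi))|<\eta$ for all $\xi$.*

*Proof.* Replace each $|P|^p$ by $(P^2+\delta)^{p/2}$ and recompute the gates in order. By induction, the new gates converge to the old ones uniformly on $K$ as $\delta\to0$. This is clear for kinds (a) and (b). At an angle gate, $(U,V)$ is bounded away from zero. For small $\delta$ the new vector makes a uniformly small angle with the old one, and we add this angle, divided by $2\pi$, to the old gate.

Fix a sufficiently small $\delta$, substitute $x_j=R\tanh\xi_j$, and drop the tildes. All gates are now analytic on $\mathbb R^\nu$.

Give a gate $g$ of kind (b) the companion $w=1/(P^2+\delta)$. Then
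$$dg=p\,gwP\,dP,\qquad dw=-2w^2P\,dP .$$
Give an angle gate the companion $w=1/(U^2+V^2)$. Then
$$dg=\frac{w}{2\pi}(U\,dV-V\,dU),\qquad dw=-2w^2(U\,dU+V\,dV).$$
For kind (a) put $w=0$. Thus every noninput gate satisfies
$$dg_a=\sum_{b<a}A_{ab}\,dg_b,\qquad dw_a=\sum_{b<a}A'_{ab}\,dg_b .$$
The coefficients vanish unless $b\to a$ is an edge. They are polynomials of degree at most 5 in $g_1,\dots,g_a,w_a$, and $A'_{ab}$ does not involve $g_a$.

Let $A$ have zero rows at the inputs, and put $J=(I-A)^{-1}$. Then $J_{ab}$ is the sum, over all paths from $b$ to $a$, of the product of the entries of $A$ along the path. Group the paths that meet a hub by their first hub $b'$ and their last hub $a'$. The part before $b'$ and the part after $a'$ have at most four edges each, and the middle parts sum to $J_{a'b'}$. Paths that meet no hub have at most three edges. Therefore:

$(*)$ $J_{ab}$ is a polynomial of degree at most $20+1+20=41$ in the gates and companions of index at most $a$, and in the $J_{a'b'}$ with $a',b'$ hubs and $b\le b'<a'\le a$.

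The chain begins with $x_1,\dots,x_\nu$. For each later $a$, append $w_a$ and then $g_a$. If $a$ is a hub, then also append the $J_{ab}$ for all hubs $b<a$, in *decreasing* order of $b$. We have
$$\frac{\partial g_a}{\partial\xi_j}=\sum_{b<a}A_{ab}\,J_{bj}\,(R-x_j^2/R),$$
and the same formula holds for $w_a$ with $A'$ in place of $A$. By $(*)$, these expressions have degree at most 48 and involve no later member of the chain.

Finally, $dJ=J\,(dA)\,J$ gives
$$\frac{\partial J_{ab}}{\partial\xi_j}=\sum_{b\le e'<e\le a}J_{ae}\,\frac{\partial A_{ee'}}{\partial\xi_j}\,J_{e'b}.$$
The middle factor has degree at most $4+48=52$, and involves only members up to $g_a$. Since $e>b$ and $e'<a$, statement $(*)$ expresses the outer factors through members preceding $J_{ab}$. The total degree is at most $41+52+41=134$. ∎

**2.3. Storing integers as winding numbers.** The next lemma evaluates an integer-valued function at $M$ arguments with a single copy of its circuit. A gate $s$ serves as a clock.

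**Lemma 4.** *Let $C:\mathbb R^n\to[-2^E,2^E]$ be computable from its arguments by $E$ gates of kinds (a) and (b). Suppose a circuit contains a gate $s$ and $n$-tuples of gates $y^1,\dots,y^M$, such that all $C(y^\mu)$ are integers at every point of $K$ where $s>0$.*

*Then one can add the gates $|s-j|$ for $0\le j\le5M$, a further $O(n+E)$ gates, and angle gates $\theta^1,\dots,\theta^M$, so that*
$$\theta^\mu=C(y^\mu)\quad\text{wherever } s\ge5M .$$
*Each $\theta^\mu$ receives edges only from the first two groups of new gates.*

*Proof.* Let $\Delta(z)$ be the distance from $z$ to $\mathbb Z$, and put
$$\Gamma(z)=\bigl(1-4\Delta(z),\ 1-4\Delta(z-\tfrac14)\bigr).$$
This curve runs counterclockwise around the square with vertices $(\pm1,0),(0,\pm1)$, once per unit of $z$. It equals $(1,0)$ at the integers. So it has a continuous argument $2\pi\hat\Gamma(z)$ with $\hat\Gamma(z)=z$ for $z\in\mathbb Z$.

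For $|z|\le2^{E+1}$ we have $\Delta(2^{-E-2}z)=2^{-E-2}|z|$. Moreover $\Delta(2z)=\frac12-|\frac12-2\Delta(z)|$ for all $z$. Hence $O(E)$ gates compute $\Gamma$ on $[-2^E,2^E]$.

Write $\chi_j=\chi(s-j)$. For each $\mu$, with $j=5(\mu-1)$, put
$$u_\mu=\chi_j-\chi_{j+4},\qquad v_\mu=\chi_{j+1}-\chi_{j+3},\qquad \phi_\mu=\chi_{j+2}-\chi_{j+4}.$$
These expressions are affine in the first group of new gates. They take values in $[0,1]$ and vanish unless $j<s<j+5$. The second group of new gates computes
$$\hat y=\sum_\mu u_\mu y^\mu,\qquad z=C(\hat y)\sum_\mu\phi_\mu,\qquad\text{and}\qquad\Gamma(z).$$
Here $|z|\le2^E$, as required. Define
$$(U_\mu,V_\mu)=(1-v_\mu)\,(1,0)+v_\mu\,\Gamma(z).$$

Consider the continuous function $\Theta=\chi_{j+2}\,C(y^\mu)$, which is not itself a gate. We claim that $(U_\mu,V_\mu)=\Gamma(\Theta)$ on all of $K$.

If $j+1\le s\le j+4$, then $\hat y=y^\mu$ and $z=\Theta$. If moreover $j+2\le s\le j+3$, then $v_\mu=1$, and the claim follows. For $s\notin[j+2,j+3]$, either $\Theta=0$, or $s>0$ and $\Theta=C(y^\mu)$. In both cases $\Theta$ is an integer, so $\Gamma(\Theta)=(1,0)$. Also, either $v_\mu=0$ or $z=\Theta$, so $(U_\mu,V_\mu)=(1,0)$ as well.

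Thus $(U_\mu,V_\mu)$ never vanishes, and $\theta^\mu=\hat\Gamma(\Theta)$ is an angle gate for it. When $s\ge5M$, it equals the integer $C(y^\mu)$. ∎

**2.4. Cutting a ball into $n!$ pieces.** Fix $n\ge4$, and put
$$\Lambda=(n+1)!,\qquad r_k=10^{\,n+2-k}\quad(1\le k\le n),\qquad S=1+\sum_k r_k .$$
Let $N$ be the least integer with $(10/9)^N>4n\Lambda r_1$, so that $N=O(n\log n)$. Put $t_k=r_k^N$. For $x\in\mathbb R^n$ write
$$y_i=|x_i|^{1/N},\qquad L_k(x)=\sum_{i=1}^n i^{\,k-1}x_i .$$
By Vandermonde, $L_1,\dots,L_n$ are linearly independent.

A *word* is a sequence $\alpha=(\alpha_1,\dots,\alpha_k)$ of distinct elements of $\{1,\dots,n\}$. Its prefix of length $j$ is $\alpha|j$, and $\alpha i$ is its extension by $i$. Let
$$P_\alpha(X)=\prod_{j\le k}(X-\alpha_j)=X^k+\sum_{j=1}^kp_jX^{j-1}.$$
Then $1+\sum|p_j|\le\Lambda$ and $\sum_{i=1}^n|P_\alpha(i)|\le\Lambda$. Also $|P_\alpha(i)|\ge1$ for $i\notin\alpha$.

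Starting from $b(\varnothing)=0$, define integers recursively by
$$b(\alpha)=-\sum_{j=1}^kp_j\,c(\alpha|j),\qquad c(\alpha i)=b(\alpha)+P_\alpha(i)\,t_{k+1}.\tag{1}$$
For $k<n$ this gives the identity
$$\sum_{i\notin\alpha}P_\alpha(i)x_i=L_{k+1}(x)-b(\alpha)+\sum_{j=1}^kp_j\bigl(L_j(x)-c(\alpha|j)\bigr).\tag{2}$$

Say that $x$ *fits* $\alpha$ if $|L_j(x)-c(\alpha|j)|\le1$ for all $j\le k$. Let $W_\alpha$ be the open set of those $x$ such that, for every $j\le k$,
$$y_{\alpha_j}>2r_j/3,\qquad\text{and}\qquad y_i<r_j/3\ \text{ for all } i\notin\alpha|j .$$
Distinct words of equal length give disjoint sets, and $W_\varnothing=\mathbb R^n$.

**Lemma 5.** (i) *Let $\alpha$ have length $n$, and let $x^\alpha$ be the point with $L_k(x^\alpha)=c(\alpha|k)$ for all $k$. Then $x^\alpha\in W_\alpha$. At this point $\sum y_i<S$, and $|L_{k+1}(x^\alpha)-b(\alpha|k)|\ge t_{k+1}$ for $0\le k<n$.*

(ii) *Let $\alpha$ have length $k<n$. Suppose that $x\in W_\alpha$ fits $\alpha$, and that*
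$$\sum y_i\le S+1,\qquad |L_{k+1}(x)-b(\alpha)|\ge t_{k+1}-1 .$$
*Then $x\in W_{\alpha i}$ for some $i\notin\alpha$.*

*Proof.* We first show that, if $x$ fits $\alpha$ and $j$ is at most the length of $\alpha$, then
$$y_i<r_j/3\ \text{ for all } i\notin\alpha|j\quad\Longrightarrow\quad|y_{\alpha_j}-r_j|<1/n.\tag{3}$$
Let $\beta=\alpha|(j-1)$. By (1) and (2),
$$\Bigl|P_\beta(\alpha_j)(x_{\alpha_j}-t_j)+\sum_{i\notin\alpha|j}P_\beta(i)x_i\Bigr|\le\Lambda .$$
The sum has absolute value at most $\Lambda3^{-N}t_j$, and $t_j\ge3^N$. Hence
$$|x_{\alpha_j}/t_j-1|\le2\Lambda3^{-N}<1/(nr_1).$$
Taking an $N$th root moves a positive number no further from 1, so (3) follows.

(i) Apply (3) for $j=n,n-1,\dots,1$ in turn. Its hypothesis is empty for $j=n$. At each later step it holds because $r_{j+1}+1<r_j/3$. Thus $x^\alpha\in W_\alpha$ and $\sum y_i<S$. The last assertion is immediate from (1).

(ii) Put $r=r_{k+1}\ge100$ and $t=t_{k+1}$. By (3),
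$$\sum_{i\notin\alpha}y_i\le\sum_{j>k}r_j+3<1.2\,r .$$
By (2), $\bigl|\sum_{i\notin\alpha}P_\alpha(i)x_i\bigr|\ge t-1-\Lambda\ge t/4$. So some $i\notin\alpha$ has $|x_i|\ge t/(4\Lambda)$, and therefore $y_i>0.9\,r$. Every other index $i'\notin\alpha$ then has $y_{i'}<0.3\,r$. ∎

For use in Section 4, let $a(\alpha)$ be the number of indices $i<\alpha_k$ that do not occur in the word $\alpha$ of length $k$.

**Lemma 6.** *For $1\le k\le n$ there are three functions of $(y_1,\dots,y_n)\in\mathbb R^n$ that take the values $a(\alpha)$, $b(\alpha)$, $c(\alpha)$ whenever $\alpha$ has length $k$ and $x\in W_\alpha$. Each is computed by $E=O(n^3)$ gates of kinds (a) and (b), and has absolute value at most $2^E$ everywhere.*

*Proof.* Put $z_{i0}=0$, and $z_{ij}=\chi(3y_i/r_j-1)$ for $1\le j\le k$. On $W_\alpha$, the number $z_{ij}$ is 1 if $i\in\alpha|j$ and 0 otherwise. Hence
$$\alpha_j=\sum_i i\,(z_{ij}-z_{i,j-1}),\qquad a(\alpha)=\sum_{i<i'}(1-z_{ik})(z_{i'k}-z_{i',k-1}).$$
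From the $\alpha_j$, the coefficients of the $P_{\alpha|j}$ and the recursion (1) are computed by $O(n^2)$ arithmetic operations.

For arbitrary $y$, the computed $\alpha_j$ and $a$ have absolute value at most $n^2$. The coefficient sums and polynomial values used in (1) are then at most $\Lambda'=(2n^2)^n$ in absolute value. So the computed $b$ and $c$ are bounded by $(2\Lambda')^{n+1}t_1=2^{O(n^2\log n)}$. ∎

**2.5. The circuit.** Put $M=n^7$, $\nu=nM$ and $R=S^N$. The inputs form $M$ vectors $x^1,\dots,x^M\in[-R,R]^n$. Begin with the gates $y_i^\mu=|x_i^\mu|^{1/N}$ and
$$\rho_0=\sum_\mu\Bigl[\Bigl(\sum_iy_i^\mu-S\Bigr)_++\bigl(t_1-|L_1(x^\mu)|\bigr)_+\Bigr].$$
We construct gates $\rho_0\le\rho_1\le\dots\le\rho_{n-1}$ with the following property.

$(\mathrm I_k)$ *At every point of $K$ where $\rho_k<2^{-k}$, each $x^\mu$ lies in $W_\alpha$ for some word $\alpha$ of length $k+1$, and fits $\alpha|k$.*

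Property $(\mathrm I_0)$ is Lemma 5(ii) for the empty word.

Let $1\le k\le n$, and suppose that $\rho_{k-1}$ has been constructed. Put
$$s_k=5M\,(2-2^k\rho_{k-1}).$$
Where $s_k>0$, property $(\mathrm I_{k-1})$ shows that the three functions of Lemma 6 take integer values at every $y^\mu$. Three applications of Lemma 4 therefore give angle gates $a_k^\mu,b_k^\mu,c_k^\mu$ such that, for words $\alpha$ of length $k$,
$$\rho_{k-1}\le2^{-k}\ \text{ and }\ x^\mu\in W_\alpha\quad\Longrightarrow\quad(a_k^\mu,b_k^\mu,c_k^\mu)=(a(\alpha),b(\alpha),c(\alpha)).\tag{4}$$
If $k<n$, define
$$\rho_k=\rho_{k-1}+\sum_\mu\Bigl[\,|L_k(x^\mu)-c_k^\mu|+\bigl(t_{k+1}-|L_{k+1}(x^\mu)-b_k^\mu|\bigr)_+\Bigr].$$

To verify $(\mathrm I_k)$, suppose that $\rho_k<2^{-k}$. By $(\mathrm I_{k-1})$, the vector $x^\mu$ lies in some $W_\alpha$ with $\alpha$ of length $k$, and fits $\alpha|(k-1)$. By (4), $b_k^\mu=b(\alpha)$ and $c_k^\mu=c(\alpha)$. Since $\rho_k<1$, the vector $x^\mu$ fits $\alpha$ and satisfies both inequalities of Lemma 5(ii). That lemma now gives $(\mathrm I_k)$.

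As hubs we take the $\rho_k$, the $s_k$, and the second group of gates from each application of Lemma 4. There are $O(n^4)$ hubs and $O(nM)$ other gates. The other gates are the inputs, the $y_i^\mu$, the $|s_k-j|$, the angle gates, and the absolute values occurring in the $\rho_k$. A longest path through these has the form
$$|s_k-j|\ \to\ b_k^\mu\ \to\ |L_{k+1}-b_k^\mu|\ \to\ \bigl|t_{k+1}-|L_{k+1}-b_k^\mu|\bigr| .$$
So the circuit has type $(O(n^8),O(n^4))$.

**2.6. Conclusion of the proof of Theorem 2.** Define $F:K\to\mathbb R^\nu$ by
$$F(x)=\bigl(L_k(x^\mu)-c_k^\mu(x)\bigr)_{k\le n,\ \mu\le M}.$$
Choose words $\alpha^1,\dots,\alpha^M$ of length $n$, and put $x^*=(x^{\alpha^1},\dots,x^{\alpha^M})$. By Lemma 5(i), this gives $(n!)^M$ distinct interior points of $K$.

By Lemma 5(i), (4) and induction on $k$, all the $\rho_k$ vanish at $x^*$. The $\rho_k$ are continuous and the sets $W_\alpha$ are open, so (4) applies throughout a neighborhood of $x^*$. On that neighborhood all angle gates are constant, and
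$$F(x)=\mathbf L(x-x^*),$$
where $\mathbf L$ is the invertible linear map $x\mapsto(L_k(x^\mu))_{k,\mu}$.

Choose $0<\eta<1/2$ so small that the sets
$$X(x^*)=\{x:\|\mathbf L(x-x^*)\|_\infty\le2\eta\}$$
are pairwise disjoint and lie in these neighborhoods, inside the interior of $K$. Apply Lemma 3. It gives a chain of degree at most 134 and length at most $C_1n^8$, for an absolute constant $C_1\ge2$. Identify $\mathbb R^\nu$ with the interior of $K$ through $x_j=R\tanh\xi_j$. Replacing $c_k^\mu$ by $\tilde c_k^\mu$ gives a map $\tilde F$, linear in the chain, with $\|\tilde F-F\|_\infty<\eta$ at every point.

By Sard's theorem, $\tilde F$ has a regular value $\varepsilon$ with $\|\varepsilon\|_\infty<\eta$. For each $x^*$, the map
$$z\mapsto z-\tilde F(x^*+\mathbf L^{-1}z)+\varepsilon$$
sends the cube $\|z\|_\infty\le2\eta$ into itself. By Brouwer's theorem it has a fixed point. So each $X(x^*)$ contains a solution of
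$$\tilde F=\varepsilon,\tag{5}$$
and all solutions of (5) are nondegenerate.

Given a large $q$, take the largest $n$ with $C_1n^8\le q$. Pad the chain with zero functions, and add new variables $\xi_j$ with equations $\xi_j=0$. This gives
$$Z(q,q,134,1)\ge(n!)^{n^7}\ge(n/e)^{n^8}=2^{\Omega(q\log q)}.\qquad∎$$

## 3. APPLICATIONS

**3.1. Other degrees and dimensions.** The bound conjectured in [KM97] is within a fixed power of a lower bound throughout the following range.

**Corollary 7.** *Let $q$ be sufficiently large, $l\ge q$, $D\ge134$ and $d\ge2$. Put $H=q^qd^{\,l}D^q$. Then $Z(l,q,D,d)\ge H^{c_0/3}$. The bound of Theorem 1, with $q^q$ in place of $2^{q(q-1)/2}$, is at most $H^3$.*

*Proof.* Theorem 2 gives $Z\ge q^{c_0q}$. Equations $p(\xi_j)=0$, where $p$ has degree $d$ and $d$ simple real roots, give $Z\ge d^{\,l}$. Taking $q$ such polynomials of degree $D$ as the chain gives $Z\ge D^q$. The product of these three inequalities gives $Z^3\ge H^{c_0}$.

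For the second assertion, use $l(d-1)+qD+1\le ldD$, together with $l^q\le q^q2^l\le q^qd^{\,l}$ and $d^{\,q}\le d^{\,l}$. ∎

**3.2. Connected components.** Write the system of Theorem 2 as $F_1=\dots=F_q=0$, and put $\tau=\sum F_j^2$. Each solution is a nondegenerate minimum of $\tau$. So, for a small regular value $\delta>0$, the smooth hypersurface $\tau=\delta$ has at least $q^{c_0q}$ connected components. The component counts used in [KM97] are thus not singly exponential in $l+q$, even for one equation of degree 2 in a chain of bounded degree.

**3.3. Separating solutions.** Khovanskii deduces Theorem 1 from a statement about nested integral manifolds [K91, §3.12]. Let $\omega$ be a 1-form on a manifold $Y$. A *separating solution* of $\omega$ is a smooth hypersurface bounding a closed region of $Y$, such that $\omega$ vanishes on its tangent vectors and is positive on outward vectors. It need not be connected. In this setting the constants on different pieces can be chosen freely, and the idea of 2.4 yields $q^{(1-o(1))q}$ points.

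**Theorem 8.** *On $\mathbb R^q$ put $G_k(u)=\sum_i i^{\,k-1}u_i^3$. Let $\omega_1=d|u|^2$, and $\omega_{k+1}=dG_k$ for $1\le k<q$. There are manifolds $\mathbb R^q=Y_0\supset Y_1\supset\dots\supset Y_q$, with $Y_k$ a separating solution of $\omega_k$ on $Y_{k-1}$, such that $Y_q$ consists of $2\cdot q!$ points.*

*Proof.* Let $p\in\mathbb R^q$ have support $I$, with $|I|=k<q$, and put $P(X)=\prod_{j\in I}(X-j)$. The equations $G_j(u)=G_j(p)$, $j\le k$, express the $u_i^3$ with $i\in I$ as affine functions of the other cubes. Near $p$ they therefore define a manifold with coordinates $w=(u_i)_{i\notin I}$. On it,
$$|u|^2=|p|^2+|w|^2+\psi\bigl((w_i^3)_{i\notin I}\bigr),\qquad G_{k+1}=G_{k+1}(p)+\sum_{i\notin I}P(i)w_i^3,$$
where $\psi$ is analytic and $\psi(0)=0$.

For small $\delta>0$, the equation $|u|^2=|p|^2+\delta^2$ cuts out a sphere $\Sigma(p,\delta)$ of dimension $q-k-1$ near $p$. In the coordinates $w/\delta$ it converges smoothly to the unit sphere as $\delta\to0$, locally uniformly in $p$ of support $I$.

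We claim that for all small $\delta$, locally uniformly in $p$, this sphere carries nested separating solutions of $dG_{k+1},\dots,dG_{q-1}$ that end in $2(q-k)!$ points. We use downward induction on $k$. For $k=q-1$ the sphere consists of two points.

Let $k<q-1$. For each $i\notin I$, let $p'$ be the point of $\Sigma(p,\delta)$ on the $w_i$-axis with $P(i)w_i>0$. At $p'$, both displayed functions have zero derivative in the other $w$-directions. So $p'$ is a critical point of $G_{k+1}$ on $\Sigma(p,\delta)$. For small $\delta$ it is a nondegenerate local maximum, since this holds on the unit sphere. Fix such a $\delta$.

A level of $G_{k+1}$ slightly below this maximum bounds a small cap around $p'$. Let $p''$ be the point of the $w_i$-axis at that level. It has support $I\cup\{i\}$, and $|p''|<|p'|$. The boundary of the cap is $\Sigma(p'',\delta')$, where $\delta'^2=|p'|^2-|p''|^2$. As the level approaches the maximum, $p''\to p'$ and $\delta'\to0$, so the induction hypothesis applies.

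Choose the $q-k$ caps to be disjoint. Their boundaries together bound the complement of the caps, and form a separating solution of $dG_{k+1}$. This proves the claim. The theorem is the case $p=0$. ∎

## 4. APPLICATION TO VC DIMENSION

**4.1.** The VC dimension of a formula $\Phi(v,w)$, with parameters $w\in\mathbb R^l$, is that of the family of sets $\{v:\Phi(v,w)\}$. With an existential quantifier, a single real parameter can name any solution of (5).

**Theorem 9.** *For all sufficiently large $q$ and every $l\ge1$, there is a formula*
$$\Phi(v,w)\ \equiv\ \exists\zeta\in\mathbb R^q\ \bigl[\tau_1(v,w,\zeta)=0\ \wedge\ \tau_2(v,\zeta)>0\bigr],\qquad w\in\mathbb R^l,$$
*of VC dimension $\Omega(lq\log q)$. Here $v$ has at most $l+q$ coordinates. The $\tau_i$ are polynomials of degree at most $4$ in the variables and in a Pfaffian chain of length $q$ and degree at most $134$.*

*Proof.* Keep the notation of 2.6, and put $\kappa=\lfloor\log(n/2)\rfloor$. The map $\alpha\mapsto(a(\alpha|k))_{k\le n}$ is the Lehmer code, a bijection from the permutations onto $\prod_k\{0,\dots,n-k\}$. Hence the integers $a(\alpha^\mu|k)$, for $k\le n/2$ and $\mu\le M$, can be prescribed arbitrarily in $\{0,\dots,2^\kappa-1\}$. At a solution of (5) in the corresponding set $X(x^*)$, each $\tilde a_k^\mu$ is within $\eta<1/2$ of its prescribed value.

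The solutions of (5) are isolated, so there are at most countably many. Choose a linear form $\psi(\xi)$ that is injective on them. Let $\zeta$ consist of $\xi$, of $z_0,\dots,z_{\kappa-1}$, and of unused variables. Write $v=(v',v'',v''')$, and put
$$\tau_1=\|\tilde F(\xi)-\varepsilon\|_2^2+\Bigl(\psi(\xi)-\sum_{\lambda\le l}v'_\lambda w_\lambda\Bigr)^2+\sum_jz_j^2(1-z_j)^2+\Bigl(1-\sum_jv'''_jz_j\Bigr)^2,$$
$$\tau_2=\frac14-\Bigl(\sum_{k,\mu}v''_{k\mu}\,\tilde a_k^\mu(\xi)-\sum_j2^jz_j\Bigr)^2 .$$

Consider the inputs in which $v',v'',v'''$ are the unit vectors with indices $\lambda$, $(k,\mu)$ and $j$, where $k\le n/2$. Suppose that $w_\lambda=\psi(\xi)$ for one of the solutions $\xi$ described above. Then $\Phi(v,w)$ holds exactly when bit $j$ of the prescribed integer $a(\alpha^\mu|k)$ is 1. The solution can be chosen independently for each $\lambda$. So these inputs are shattered, and there are $lM\lfloor n/2\rfloor\kappa=\Omega(lq\log q)$ of them. ∎

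**4.2.** For comparison, let $\tau_1,\tau_2$ be ordinary polynomials of bounded degree. Block elimination [BPR06, Chapter 14] produces $2^{O(q)}$ polynomials in $(v,w)$, of degree $2^{O(q)}$, such that $\Phi$ is constant on each connected component of each of their sign conditions. The usual count of such components bounds the VC dimension by $O(lq)$. The factor $\log q$ in Theorem 9 is therefore due to the Pfaffian functions.

## 5. WHAT IS THE TRUE ORDER OF GROWTH?

For fixed $D\ge134$ and fixed $d$, the quantity $\log Z(q,q,D,d)$ lies between $\Omega(q\log q)$ and $O(q^2)$. The conjecture of [KM97] would make the lower bound sharp. In this range the last factor in Theorem 1 is already $2^{\Theta(q\log q)}$. So Theorem 2 limits the bound as a whole, and does not decide whether the factor $2^{q(q-1)/2}$ could be deleted altogether.

Two further questions remain open here. The first is whether superexponential growth in $q$ occurs in a fixed number of variables. The second is whether it occurs for chains built from exponentials alone, where the winding numbers of Lemma 4 are not available. Both obstacles would have to be overcome before this approach could improve the quadratic lower bound of [KS97] for sigmoidal networks.

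## REFERENCES

[BHH26] T. Bickerton, J. Harrison, O. Hornakova, D. Le-Mar, A. Natarajan, and N. Potter, Parameterwise sharpness of Khovanskii's Bézout-type bound for Pfaffian functions, arXiv:2606.24373, 2026.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy, "Algorithms in Real Algebraic Geometry," 2nd ed., Springer-Verlag, Berlin, 2006.

[BRS08] F. Bihan, J. M. Rojas, and F. Sottile, On the sharpness of fewnomial bounds and the number of components of fewnomial hypersurfaces, *in* "Algorithms in Algebraic Geometry," pp. 15–20, Springer-Verlag, New York, 2008.

[K91] A. G. Khovanskii, "Fewnomials," Amer. Math. Soc., Providence, RI, 1991.

[KM97] M. Karpinski and A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. System Sci.* **54** (1997), 169–176.

[KS97] P. Koiran and E. D. Sontag, Neural networks with quadratic VC dimension, *J. Comput. System Sci.* **54** (1997), 190–198.

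[LN26] M. Lotz and A. Natarajan, Khovanskii's Bézout-type theorem for Pfaffian functions: A self-contained proof, and applications, arXiv:2607.29267, 2026.

[S73] V. Strassen, Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten, *Numer. Math.* **20** (1973), 238–251.

[T16] M. Telgarsky, Benefits of depth in neural networks, *in* "Proc. COLT, 2016"; arXiv:1602.04485.

[U74] D. Uhlig, On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements, *Math. Notes* **15** (1974), 558–562.

[WW26] M. Wang and J. Wang, Positive roots of fewnomial systems: Unified lower and upper bounds, and a sharp bivariate five-monomial bound, arXiv:2612.11382, 2026.
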